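# The Minimax Sample Complexity of Stochastic Nonconvex Optimization for Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex models are often trained on dependent data. We determine, up to logarithmic factors, how many observations of a time series are needed to find an $\epsilon$-stationary point, uniformly over the dimension. For Markov chains with relaxation time $\tau_{\rm rel}$ and mixing time $\tau_{\rm mix}\le\tau_{\rm rel}\exp(\epsilon^{-c})$, the answer is $\tau_{\rm rel}\,\epsilon^{-p}+\tau_{\rm mix}\,\epsilon^{-2}$. Here $p=3$ if every sampled loss is smooth, and $p=4$ if only the population loss is. For mixing coefficients that decay like $k^{-\alpha}$, the answer is $\epsilon^{-p}+\epsilon^{-(p-1+1/\alpha)}$. A one-pass algorithm with downsampling attains both rates. The lower bounds hold for every estimator, even one that stores each sampled loss in full and has unlimited computation. In particular, one mixing time must be paid for each step of gradient descent, and replaying old data does not avoid this cost.

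## 1 Introduction

Learning from a data stream is usually posed as the problem

$$\min_{x\in\mathbb R^d}\ F(x)=\mathbb E_{Z\sim\pi}f(x,Z).$$

For nonconvex $F$, the standard goal is a point with $|\nabla F(x)|\le\epsilon$. Gradient descent finds one in $O(\epsilon^{-2})$ steps. With independent samples, stochastic gradient descent (SGD) needs $O(\epsilon^{-4})$ observations [15], and variance reduction needs $O(\epsilon^{-3})$ [13]. These exponents are optimal for methods that query each sample at a bounded number of points [3].

Chen, Yang, Wang and Zhao [8] asked what happens when the loss is nonconvex and the data are dependent. For streaming PCA, they controlled the bias by downsampling, following [10], and proved asymptotic guarantees. They asked for nonasymptotic results and for a theory beyond geometric ergodicity. Kumar and Sarkar [19] later showed that downsampling is unnecessary for the leading eigenvector. For general smooth objectives, Markovian gradient methods need $\tilde O(\tau_{\rm mix}\epsilon^{-4})$ observations [5, 9, 12].

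Two difficulties stand in the way of the exact sample complexity:

- Dependence inflates the variance of averages, which is governed by $\tau_{\rm rel}$. It also biases gradients at data-dependent points, which is governed by $\tau_{\rm mix}$. The second time can be far larger than the first. The usual hard examples, such as slow two-state chains, do not separate them.
- An estimator may store, reorder and compare its samples, and may evaluate them everywhere. Oracle lower bounds hide a direction until the algorithm visits the right point. They do not apply to such an estimator.

We resolve both. The relaxation time multiplies the rate for independent data, and the mixing time multiplies the number of gradient steps (Theorem 4.2). The mixing cost occurs for every chain that stays far enough from equilibrium, including Gaussian autoregressions (Theorem 4.4). We also find the rates under polynomial mixing, which change at $\alpha=1$ (Theorem 4.3).

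The upper bound combines standard tools, and the main contribution is the lower bound. We construct smooth losses whose stationary points encode the answers to a long sequence of estimation problems. An accurate answer must correlate with the noise of some observed sample. That correlation makes the sample, and all samples within a mixing time of it, useless for every later problem.

Several earlier works are closely related. Lower bounds under Markovian sampling appear in [10, 20] for convex problems and in [5, 12] for gradient methods. Peng [21] obtains the exponent $3$ with a polynomial factor in $\tau_{\rm mix}$. Our access model is the global stochastic oracle of [14]. Tracing samples through their noise comes from fingerprinting [6], and exhausting them round by round comes from adaptive data analysis [16, 22]; see [18] for correlated data. We also use random rotations as in [7], the idea of embedding a search problem in a smooth landscape [23], and depth-robust graphs [1, 2, 11].

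**Notations.** We write $|\cdot|$ for Euclidean and operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Controlling Bias and Variance by Downsampling

Let $(z_t)$ be a stationary process on a standard Borel space, with marginal law $\pi$.

**Definition 2.1 (Mixing coefficients).** The coefficient $\beta(k)$ is the total variation distance between the joint law of $(z_t)_{t\le0}$ and $(z_t)_{t\ge k}$ and the product of their laws. For a Markov chain with kernel $P$, it equals $\mathbb E_\pi\mathrm{TV}(P^k(z,\cdot),\pi)$.

**Definition 2.2 (Relaxation and mixing times).** The relaxation time of a Markov chain is $1/(1-\rho)$, where $\rho$ is the norm of $P$ on the mean-zero functions in $L^2(\pi)$. The mixing time is the least $k$ with $\sup_z\mathrm{TV}(P^k(z,\cdot),\pi)\le1/4$.

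Fix an integer gap $h\ge1$. We call $\nu\ge1$ a *variance factor* if

$$\mathbb E\Big|\sum_{t=1}^j\big(\xi(z_t)-\mathbb E_\pi\xi\big)\Big|^2\le\nu j$$

for all $j\le h$ and all vector-valued $\xi$ with $|\xi|\le1$.

A *batch of size $b$* consists of $\lceil b/h\rceil$ blocks of $\min(b,h)$ consecutive observations. After each block we discard $h$ observations. A batch therefore consumes at most $2(b+h)$ observations.

**Lemma 2.3.** *Consider successive batches of fixed sizes $b_i$. Let $\xi_i$ be a function determined by the batches before the $i$-th, with $|\xi_i|\le D_i$ for a constant $D_i$. Let $\bar\xi_i$ be its average over the $i$-th batch. Then*

$$\mathbb E\Big|\sum_i(\bar\xi_i-\mathbb E_\pi\xi_i)\Big|\le\Big(\nu\sum_iD_i^2/b_i\Big)^{1/2}+2\beta(h)\sum_iD_i.$$

*One may take $\nu=1+4\sum_{1\le k<h}\beta(k)$. For a Markov chain one may take $\nu=2\tau_{\rm rel}$.*

The proof is in Appendix A.

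**Example 2.4.** Consider the autoregression $z_{t+1}=\rho z_t+\sqrt{1-\rho^2}\,g_t$ in $\mathbb R^k$, with standard Gaussian $g_t$ and $0<\rho<1$. Its relaxation time is $1/(1-\rho)$ for every $k$. Bernstein's inequality for $\langle z_0,z_h\rangle$ and Pinsker's inequality give

$$1-2\exp(-ck\rho^{2h})\le\beta(h)\le\sqrt{2k}\,\rho^h.$$

Mixing thus takes of order $\log k$ relaxation times when $\rho\ge1/2$.

## 3 Downsampled SPIDER Algorithm

We run SPIDER [13] on the batches of Section 2. Set $\eta=\epsilon/10$ and $Q=\lceil100\epsilon^{-2}\rceil$. The refresh period is $K=\lceil1/\epsilon\rceil$ if $p=3$, and $K=1$ if $p=4$.

> **Algorithm 1.** Start at $x_0=0$. For $t=0,\dots,Q-1$:
>
> 1. If $K$ divides $t$, let $g_t$ be the average of $\nabla f(x_t,\cdot)$ over a new batch of size $\lceil3200\nu\epsilon^{-2}\rceil$.
> 2. Otherwise, let $g_t-g_{t-1}$ be the average of $\nabla f(x_t,\cdot)-\nabla f(x_{t-1},\cdot)$ over a new batch of size $\lceil64\nu\epsilon^{-1}\rceil$.
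> 3. Set $x_{t+1}=x_t-\eta g_t/|g_t|$, with $0/0=0$.
>
> Output one of $x_0,\dots,x_{Q-1}$ uniformly at random.

The algorithm makes one pass and stores $O(d)$ numbers.

## 4 Theory

We use two classes of losses. The constants are normalized to one, and the dimension is arbitrary.

**Assumption 1 (Class $\mathcal F_4$).** Each $f(\cdot,z)$ is differentiable and $1$-Lipschitz, $F$ is $1$-smooth, and $F(0)-\inf F\le1$.

**Assumption 2 (Class $\mathcal F_3$).** In addition, each $f(\cdot,z)$ is $1$-smooth.

An *estimator* knows the law of the process. It receives $z_1,\dots,z_n$ and the entire functions $f(\cdot,z_1),\dots,f(\cdot,z_n)$, and it may be randomized. Let $n_p(\epsilon)$ be the least $n$ for which some estimator $\hat x$ satisfies

$$\mathbb P\big(|\nabla F(\hat x)|\le\epsilon\big)\ge3/4\qquad\text{for every }f\in\mathcal F_p.$$

Throughout, $p\in\{3,4\}$ and $\epsilon$ is below a sufficiently small constant.

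### 4.1 Minimax Rates

**Theorem 4.1.** *For any stationary process with $\beta(h)\le\epsilon/100$, Algorithm 1 shows that*

$$n_p(\epsilon)\le C\big(\nu\epsilon^{-p}+h\epsilon^{-2}\big).$$

Our main result shows that both terms are necessary.

**Theorem 4.2.** *Let $4\le\tau_{\rm rel}\le\tau_{\rm mix}\le\tau_{\rm rel}\exp(\epsilon^{-c})$, with $\tau_{\rm mix}$ an integer. Over stationary Markov chains with relaxation time at most $\tau_{\rm rel}$ and mixing time at most $\tau_{\rm mix}$,*

$$\frac{\tau_{\rm rel}\,\epsilon^{-p}+\tau_{\rm mix}\,\epsilon^{-2}}{\log^C\!\big(\tau_{\rm mix}/(\tau_{\rm rel}\epsilon)\big)}\ \le\ \sup n_p(\epsilon)\ \le\ C\Big(\tau_{\rm rel}\,\epsilon^{-p}+\tau_{\rm mix}\,\epsilon^{-2}\log\frac1\epsilon\Big).$$

*The lower bound holds already for finite reversible chains.*

The next theorem drops geometric ergodicity.

**Theorem 4.3.** *Fix $\alpha>0$. Over stationary processes with $\beta(k)\le k^{-\alpha}$ for all $k\ge1$,*

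$$\sup n_p(\epsilon)=\tilde\Theta\big(\epsilon^{-p}+\epsilon^{-(p-1+1/\alpha)}\big)\qquad\text{as }\epsilon\to0,$$

*where $\tilde\Theta$ hides powers of $\log(1/\epsilon)$ and constants depending on $\alpha$.*

The mixing cost does not require a specially designed chain.

**Theorem 4.4.** *Suppose a stationary Markov chain has $\beta(h)\ge1-\exp(-\epsilon^{-2})$ for some $1\le h\le\exp(\epsilon^{-c})$. Then, for this chain,*

$$n_p(\epsilon)\ge h\epsilon^{-2}/\log^C(h/\epsilon).$$

In Example 2.4, the condition on $\beta(h)$ holds for $h\le\log(ck\epsilon^2)/(2\log(1/\rho))$.

Theorem 4.1 is proved in Appendix B.1, and the other three theorems in Appendix B.6.

### 4.2 A General Lower Bound

All the lower bounds follow from one statement about finite sets. Related states will be those that are close in time, and $S$ will be the set of informative states.

**Proposition 4.5.** *There are absolute constants $c_0,C_0,T_0$ with the following property. Let $N\ge T\ge T_0$ be integers, and put $\Lambda=\log^{C_0}N$. Let $\pi$ be a probability on a finite set $V$, and let $\sim$ be a reflexive symmetric relation with*

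$$\pi\{v:v\sim u\}\le\zeta:=4^{-T}N^{-C_0}\qquad\text{for all }u\in V.$$

*Let $S\subseteq V$, $w=1/\pi(S)$ and $\sigma\ge1$, with $w\sigma\le T$. Then there is a random family of smooth functions $(H_v)_{v\in V}$ on a Euclidean space, with $\bar H=\mathbb E_{v\sim\pi}H_v$, such that:*

*(a) Each $H_v$ is $\Lambda(w\sigma+\sqrt T)$-Lipschitz and $\Lambda w\sigma$-smooth. The mean $\bar H$ is $\Lambda$-smooth, and $\bar H(0)-\inf\bar H\le\Lambda T$.*

*(b) Fix $\Gamma\subseteq V$ with $|\Gamma|\le N$. Suppose $\Gamma\cap S$ has fewer than $c_0T\sigma^2$ elements, or every pairwise unrelated subset of it has fewer than $c_0T$ elements. Then any point $X$ computed from $(H_v)_{v\in\Gamma}$ and independent randomness satisfies $|\nabla\bar H(X)|>1/\Lambda$ with probability at least $0.99$.*

We construct the family in three stages. Put

$$\delta=\frac1{100N^2},\qquad q=N^7,\qquad m=\lceil20\log_2N\rceil.$$

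Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$\lambda(t)=1-\chi(t+1),\qquad \mathrm{clip}(\xi)=\chi(|\xi|^2/4)\,\xi,\qquad \mathrm{sat}(t)=\chi(t^2/400)\,t.$$

We call a map *tame* if its first two derivatives have operator norm at most $\log^CN$.

#### 4.2.1 Stage 1: Record the Answers

We first store a vector so that its fine details are visible to smooth functions. For $x\in\mathbb R^k$, with any $k$, define

$$\varphi(x)=2^{-k/2}\big(\cos\langle e,x\rangle,\ \sin\langle e,x\rangle\big)_{e\in\{\pm1\}^k},\qquad G(x)=\big(x/2,\ \varphi(4x)\big).$$

The corresponding decoder is

$$R(x',x'')=2x'+\tfrac14\nabla\varphi(8x')^\top x''.$$

For $\xi$ in the target space of the $m$-fold iterate of $G$, put $\xi^{(m)}=\xi$, $\xi^{(i-1)}=R(\xi^{(i)})$ and $D(\xi)=\xi^{(0)}$. For a small absolute constant $c_1$, set

$$\vartheta(\xi)=\chi\big(|D(\xi)|^2/49\big)\prod_{i=1}^m\chi\big(2|\xi^{(i)}-G(\xi^{(i-1)})|^2/c_1^2\big).$$

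**Lemma 4.6.** *(i) The function $\vartheta$ is tame. On its support, the first two derivatives of $D$ have norm at most $C2^{-m}$.*

*(ii) Let $r\le c_1/28$. Suppose $|x_0|\le6$, $|x_i-G(x_{i-1})|\le r$ for $1\le i\le m$, and $|\xi-x_m|\le3r$. Then $\vartheta(\xi)=1$ and $|D(\xi)-x_0|\le2r$. Moreover, $|x_i|\le6$ for all $i$, and $|x_m|\le2$.*

The proof is in Appendix B.2.

We arrange $T$ questions on a graph that tolerates many wrong answers. We use the following theorem [1, 2, 11]. For all large $T$, there is a directed acyclic graph on $T$ nodes, of in-degree at most $2$, in which deleting any $cT/\log T$ nodes leaves a directed path with at least $cT$ nodes.

At most $cT/(2\log T)$ of its nodes have out-degree above $4c^{-1}\log T$. Remove their outgoing edges. With $c_0=c/2$, the resulting graph has out-degree $O(\log T)$, and

$$\text{deleting any }c_0T/\log T\text{ nodes leaves a path with at least }c_0T\text{ nodes.}\tag{1}$$

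Number the nodes in topological order, and let $\mathrm{pa}(j)$ be the set of parents of $j$. Node $j$ owns variables $x_{j,0},\dots,x_{j,m}$. The variable $x_{j,0}$ ranges over *records*

$$\omega=\big(y,\ (\xi_i)_{i\in\mathrm{pa}(j)}\big).$$

Here $y\in\mathbb R^{d_j}$ is an answer, and $\xi_i$ lies in the space of $x_{i,m}$. Each later variable $x_{j,i}$ lies in the space of $G(x_{j,i-1})$.

#### 4.2.2 Stage 2: Make Questions Depend on Earlier Answers

Let $\mathcal K$ have the orthonormal basis $a,\ e_v,\ e_v',\ k_u,\ k_{uv}$, where $u,v\in V$. Each state $v$ receives two noisy versions of $a$:

$$\mu_v=w\mathbf 1_S(v)\,(a+\sigma e_v),\qquad\mu_v'=a+e_v'/\delta.$$

It also receives a linear map $K_v:\mathbb R^V\to\mathcal K$, whose $u$-th column is

$$k_u+\delta e_u\quad\text{if }u\sim v,\qquad\qquad k_u+k_{uv}\quad\text{otherwise}.$$

This lets $v$ react to the noise $e_u$ of a related state. The masks $k_{uv}$ prevent an estimator from recovering $e_u$ by comparing samples. We add a noiseless symbol $*$, with $\mu_*=\mu_*'=a$ and with columns $k_u$ for $K_*$. In all cases $|K_v|\le\sqrt2$.

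For $j=1,\dots,T$ and $v\in V\cup\{*\}$, we recursively define unit vectors $A_j^v(\omega)\in\mathcal M_j$ and $Z_j^v(\xi)\in\mathcal Z_j$. The *address* of a record is

$$A_j^v(\omega)=\bigotimes_{i\in\mathrm{pa}(j)}Z_i^v(\xi_i)\ \in\ \mathcal M_j:=\bigotimes_{i\in\mathrm{pa}(j)}\mathcal Z_i,$$

where the empty product is $1\in\mathbb R$. Put $s_j=\dim(\mathcal M_j\otimes\mathcal K)$, and choose $d_j>s_j$ with

$$\frac{4s_j}{(d_j-s_j)\delta^2}\le\frac{2^{-T}}{100}.\tag{2}$$

Let $O_j:\mathcal M_j\otimes\mathcal K\to\mathbb R^{d_j}$ be independent, uniformly random linear isometries. They are the only randomness in the construction. Define

$$L_j^v=(I\otimes K_v^\top)O_j^\top,\qquad\psi(x)=\Big(\frac{(1,x)}{\sqrt{1+|x|^2}}\Big)^{\otimes q}.$$

For $\omega=D(\xi)$ with answer $y$, set

$$Z_j^v(\xi)=\Big(\cos\tfrac{\pi\vartheta(\xi)}2,\ \ \sin\tfrac{\pi\vartheta(\xi)}2\cdot\psi(y,L_j^vy)\otimes A_j^v(\omega)\Big),\tag{3}$$

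and let $\mathcal Z_j$ be its ambient space.

The *correct answer* for a record $\omega$ is the unit vector $O_j(A_j^*(\omega)\otimes a)$. It depends on the $\xi_i$ and not on $y$. We score answers by

$$b_j^v(\omega;l,\mu)=|y|^2-2l\,\big\langle y,\ O_j(A_j^v(\omega)\otimes\mu)\big\rangle+l^2.$$

Thus $b_j^*(\omega;l,a)$ is the squared distance from $y$ to $l$ times the correct answer.

#### 4.2.3 Stage 3: Exclude Other Stationary Points

A sum of penalties could have spurious stationary points. We avoid them by switching the penalties on one at a time, using a periodic clock variable. Put

$$J=T(m+3),\qquad W=300c_0^{-1}(m+3)\log T,\qquad r=\log^{-C_1}N,$$

where $C_1$ is a large constant. For $-1\le i\le m+1$, define the switches

$$\lambda_{j,i}(t)=\lambda\big(t-(j-1)(m+3)-i-1\big).$$

They rise from $0$ to $1$ on successive unit intervals of $[0,J]$. Writing $x_{j,0}=(y,(\xi_i))$, let

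$$Q_j=\sum_{i\in\mathrm{pa}(j)}\big|\xi_i-\lambda_{j,-1}\mathrm{clip}(x_{i,m})\big|^2+\sum_{i=1}^m\big|x_{j,i}-\lambda_{j,i}G(x_{j,i-1})\big|^2,$$

$$g_j=\chi(|y|^2/4)\,\chi(2Q_j/r^2),$$

$$B_j^v=(1-\lambda_{j,m+1})\,b_j^v(x_{j,0};\lambda_{j,0},\mu_v)+\lambda_{j,m+1}\,\mathrm{sat}\big(b_j^v(D(x_{j,m});1,\mu_v')\big),$$

$$E_j^v=30(1-g_j)+g_jB_j^v,\qquad E^v(t,x)=\sum_jE_j^v.$$

Let $\ell_1(s)=\lambda(s/J)$ and $\ell_3(s)=\lambda(s/J-2)$. For $s\in[0,3J]$, define

$$H_v(s,x)=-s+\ell_1(1-\ell_3)\,W\,E^v(s-J,x)+3J\ell_3+c_2\sqrt{1+|x|^2},\tag{4}$$

where $c_2$ is a small absolute constant. The values and all derivatives at $s=0$ and $s=3J$ agree. We extend $H_v$ periodically in $s$.

**Lemma 4.7.** *The maps $A_j^v$ are tame, with bounds that do not involve $r$. Part (a) of Proposition 4.5 holds, and $|\nabla\bar H-\nabla H_*|\le r^2/2$ everywhere.*

Given $x$ and a directed path $j_1,\dots,j_I$, we *decode along the path* as follows. Put $\xi_{[I]}=x_{j_I,m}$. Going backwards, let $\omega_i=D(\xi_{[i]})$, let $y_i$ be its answer, and let $\xi_{[i-1]}$ be its component for the parent $j_{i-1}$. This procedure does not use the isometries $O_j$.

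**Lemma 4.8.** *If $|\nabla H_*(s,x)|\le r^2$, then there is a path with $I\ge c_0T$ nodes along which, for all $i$,*

$$\vartheta(\xi_{[i]})=1,\qquad\big|y_i-O_{j_i}(A_{j_i}^*(\omega_i)\otimes a)\big|\le0.2.$$

These lemmas are proved in Appendices B.3 and B.4. Appendix B.5 shows that each answer along such a path uses up new samples, which completes the proof of Proposition 4.5.

## 5 Discussions

The term $\tau_{\rm mix}\epsilon^{-2}$ is caused by nonconvexity. Suppose the losses in $\mathcal F_3$ are convex, and add the regularizer $\gamma|x|^2/2$ with $\gamma=\epsilon^2/8$. The regularized population minimizer $x_\gamma$ satisfies $|\nabla F(x_\gamma)|\le\sqrt{2\gamma}$. Since $x_\gamma$ is deterministic, strong convexity places the regularized empirical minimizer within expected distance $\gamma^{-1}\sqrt{2\tau_{\rm rel}/n}$ of it. Hence $O(\tau_{\rm rel}\epsilon^{-6})$ observations suffice, whatever the mixing time. For general nonconvex losses, Theorem 4.2 shows that downsampling is optimal up to logarithms, even when it discards almost all the data.

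Several questions remain open:

- Our hard instances have finite but tower-sized dimension. The rate in a prescribed dimension is not determined here.
- Algorithm 1 needs $h$ and $\nu$. It would be useful to attain the same rates without knowing them.
- It remains to identify which structured nonconvex problems avoid the mixing cost, and to find the rates for second-order stationary points.

## References

1. J. Alwen, J. Blocki, B. Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. CCS, 2017.
2. J. Alwen, J. Blocki, K. Pietrzak. Depth-robust graphs and their cumulative memory complexity. EUROCRYPT, 2017.
3. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
4. H. Berbee. *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, 1979.
5. A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938.
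6. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
7. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
8. M. Chen, L. Yang, M. Wang, T. Zhao. Dimensionality reduction for stationary time series via stochastic nonconvex optimization. arXiv:1803.02312.
9. R. Dorfman, K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. arXiv:2202.04428.
10. J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. SIAM J. Optim., 2012.
11. P. Erdős, R. Graham, E. Szemerédi. On sparse graphs with dense long paths. Comput. Math. Appl., 1975.
12. M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428.
13. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
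14. D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
15. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
16. M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
17. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.
18. A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704.
19. S. Kumar, P. Sarkar. Streaming PCA for Markovian data. NeurIPS, 2023.
20. D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. NeurIPS, 2020.
21. Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785.
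22. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
23. S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 2.3

Berbee's lemma [4] states the following. If a random element has $\beta$-dependence at most $\beta$ on a $\sigma$-field, then on an enlarged space it has a copy that is independent of that $\sigma$-field and differs from it with probability at most $\beta$.

Apply it to each retained block in turn, using the $\sigma$-field of the earlier blocks and the earlier auxiliary randomness. Keep the functions $\xi_i$ produced by the true data, but average them over the copies. This changes the sum by at most $2\beta(h)\sum_iD_i$ in expected norm. The centered block sums are now martingale differences, and batch $i$ contributes at most $\nu D_i^2/b_i$ to the second moment. This proves the inequality.

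For $|\xi|\le1$, the trace of the lag-$k$ covariance is at most $2\beta(k)$. For a Markov chain it is also at most $(1-1/\tau_{\rm rel})^k$. Summing over lags gives the two variance factors. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

Apply Lemma 2.3 with $D_i=1$ for the latest refresh, $D_i=\eta$ for the corrections after it, and $\xi_i=0$ for earlier batches. Since $K\le2/\epsilon$,

$$\mathbb E|g_t-\nabla F(x_t)|\le\Big(\frac{\epsilon^2}{3200}+\frac{\epsilon^2}{3200}\Big)^{1/2}+2.4\,\beta(h)\le\frac\epsilon{20}.$$

Smoothness gives

$$F(x_{t+1})\le F(x_t)-\eta|\nabla F(x_t)|+2\eta|g_t-\nabla F(x_t)|+\eta^2/2.$$

Summing over $t$, we obtain $\mathbb E|\nabla F(\hat x)|\le1/(\eta Q)+\epsilon/10+\eta/2\le\epsilon/4$. Markov's inequality gives the success probability. There are $Q$ batches, of which $\lceil Q/K\rceil$ are refreshes. This gives the sample count. ∎

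### B.2 Proof of Lemma 4.6

We have $|\varphi|=1$, $\nabla\varphi^\top\varphi=0$ and $\nabla\varphi^\top\nabla\varphi=I$. By the Hölder and Khintchine inequalities, the first three derivatives of $\varphi$ are bounded independently of the dimension. In particular, $G$ is $5$-Lipschitz and $R(G(x))=x$.

Differentiating $\nabla\varphi^\top\varphi=0$ gives $\nabla^2\varphi[h,\cdot]^\top\varphi=-h$. So the derivative of $R$ at $G(x)$ sends $(h',h'')$ to $\frac14\nabla\varphi(4x)^\top h''$, and has norm $1/4$. Also $|\nabla^2R|\le C$ where $|x''|\le2$. Choose $c_1\le1/10$ so that $|\nabla R|\le1/2$ within distance $c_1$ of the range of $G$.

On the support of $\vartheta$, every $\xi^{(i)}$ with $i\ge1$ lies in this neighborhood. The $i$-fold iterate of $R$ therefore has first derivative at most $2^{-i}$. The norms $a_i$ of its second derivative satisfy $a_{i+1}\le a_i/2+C4^{-i}$, so $a_i\le C2^{-i}$. Each of the $m+1$ factors of $\vartheta$ thus has bounded derivatives on this support. This proves (i).

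For (ii), suppose $|\xi^{(i)}-x_i|\le3r$. Then $|\xi^{(i)}-G(x_{i-1})|\le4r$. Applying $R$ gives $|\xi^{(i-1)}-x_{i-1}|\le2r$, and hence $|\xi^{(i)}-G(\xi^{(i-1)})|\le14r\le c_1/2$. Downward induction proves the claims about $\vartheta$ and $D$. The norm bounds follow from $|x_i|\le(|x_{i-1}|^2/4+1)^{1/2}+r$. ∎

### B.3 Proof of Lemma 4.7

**Addresses.** Suppose the first two derivatives of the parents' maps $Z_i^v$ are at most $\Lambda_1$, where $\Lambda_1$ is a fixed power of $\log N$. Then the first two derivatives of

$$\omega\mapsto\psi(y,L_j^vy)\otimes A_j^v(\omega)$$

are at most $C(q+\Lambda_1)^2$. After composition with $D$, they are at most $1$ on the support of $\vartheta$, because $2^m\ge N^{20}$. By (3), the derivatives of $Z_j^v$ are then bounded in terms of those of $\vartheta$ alone. Taking $\Lambda_1$ to be this bound closes the induction. Hence all $Z_j^v$ and $A_j^v$ are tame.

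**Individual losses.** On the support of $g_j$, each variable of node $j$ has norm at most $6$, so $g_j$ is tame. When $\lambda_{j,m+1}>0$, all other switches of node $j$ equal $1$. Lemma 4.6 then bounds the derivatives of $D(x_{j,m})$ by $C2^{-m}$ on this support. Since $|\mu_v'|\le2/\delta$, the second summand of $B_j^v$ is bounded and tame there.

The first summand depends on $\mu_v$ only when $(1-\lambda_{j,m+1})\lambda_{j,0}\ne0$. At any time, this holds for at most one node. For that node, $E_j^v$ and its first two derivatives are at most $w\sigma\log^CN$. Every other $E_j^v$ is bounded and tame.

Each node's variables occur in $O(\log T)$ terms, and only one term varies with $t$ at a time. Therefore

$$|E^v|\le T\log^CN,\qquad|\nabla E^v|\le(w\sigma+\sqrt T)\log^CN,\qquad|\nabla^2E^v|\le w\sigma\log^CN.$$

The first two derivatives of $\ell_1$ and $\ell_3$ are $O(1/J)$. Substituting in (4) gives the bounds on $H_v$ and on $\bar H(0)-\inf\bar H$.

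**Population smoothness.** The one exceptional term is linear in $A_j^v\otimes\mu_v$. Its mean is

$$\mathbb E_\pi[A_j^v\otimes\mu_v]=\mathbb E_\pi[A_j^v\mid v\in S]\otimes a+w\sigma\sum_{v\in S}\pi(v)\,A_j^v\otimes e_v.$$

This map is bounded and tame, because the $e_v$ are orthonormal, $\sum_v\pi(v)^2\le\zeta$ and $w\sigma\sqrt\zeta\le1$. So $\bar H$ is $\log^CN$-smooth.

**Comparison with $H_*$.** Fix $y$. For a basis vector $e$ of $\mathcal K$, let $\hat y[e]\in\mathcal M_j$ be the $e$-component of $\hat y=O_j^\top y$. Then

$$|(L_j^v-L_j^*)y|^2=\delta^2\sum_{u\sim v}|\hat y[e_u]|^2+\sum_{u\not\sim v}|\hat y[k_{uv}]|^2.\tag{5}$$

Its mean over $v$ is at most $\zeta|y|^2$. The same bound holds for the means of $|\hat y[e_v]|^2$ and $|\hat y[e_v']|^2$.

Put $\Delta_j=\sup_\omega\mathbb E_\pi|A_j^v(\omega)-A_j^*(\omega)|$. Since $|D|\le10$ on the support of $\vartheta$, equation (3) gives

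$$\Delta_j\le\sum_{i\in\mathrm{pa}(j)}\big(Cq\sqrt\zeta+\Delta_i\big),\qquad\text{so}\qquad\Delta_j\le Cq\,2^T\sqrt\zeta.$$

For bounded $y$, and using $\mathbb E_\pi[w\mathbf 1_S]=1$, we deduce

$$\big|\mathbb E_\pi b_j^v(\omega;l,\mu_v)-b_j^*(\omega;l,a)\big|\le Cw(\Delta_j+\sigma\sqrt\zeta),$$

$$\mathbb E_\pi\big|b_j^v(\omega;1,\mu_v')-b_j^*(\omega;1,a)\big|\le C(\Delta_j+\sqrt\zeta/\delta).$$

As $\mathrm{sat}$ is Lipschitz, $\sup|\bar H-H_*|\le N^C2^T\sqrt\zeta=N^{C-C_0/2}$. Finally, an $L$-smooth function $g$ satisfies $|\nabla g|^2\le4L\sup|g|$. Apply this to $\bar H-H_*$, and take $C_0$ large in terms of $C_1$. ∎

### B.4 Proof of Lemma 4.8

We omit the superscript $*$. On the support of $g_j$ we have $|y|\le\sqrt8$, so Lemma 4.6 gives $0\le B_j\le20$, with $\mathrm{sat}$ acting as the identity whenever its term is present. We examine the three parts of the period.

**Case $0\le s\le J$.** All switches are zero, so $E$ is nondecreasing along rays from the origin. Hence

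$$|\nabla_xH_*|\ge c_2|x|/\sqrt{1+|x|^2}.$$

The hypothesis forces $|x|\le r/2$. Then every $g_j$ equals $1$ and $E\le|x|^2$. It follows that $\partial_sH_*\le-1+CWr^2<-1/2$, a contradiction.

**Case $J\le s\le2J$.** We claim that

$$\partial_tE\le C_2|\nabla_xE|+r\log^CN,\tag{6}$$

where $C_2$ and $C$ do not depend on $C_1$. Only one switch $\lambda_{j,i}$ moves at a time, and all later switches are zero. If $g_j=0$, then $\partial_tE=0$. Otherwise there are three possibilities.

- *The switch has $i=-1$ or $1\le i\le m$.* Move the variables in the corresponding residuals of $Q_j$ at the velocity of their targets. This velocity is bounded by an absolute constant. These variables enter $E$ only through those residuals, because the later switches vanish. The total derivative of $E$ is thus zero, which gives (6).

- *The switch has $i=0$.* Let $y^\circ$ be the correct answer for $x_{j,0}$, and put $l=\lambda_{j,0}$. Then
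$$\partial_tE=-2l'g_j\langle y-ly^\circ,y^\circ\rangle,\qquad\nabla_yE=2g_j(y-ly^\circ)-(30-B_j)\nabla_yg_j.$$
If $|y|\le2$, the last term vanishes and (6) follows. If $|y|>2$, the radial component of $\nabla_yE$ is at least $2g_j$, while $|\partial_tE|\le8|l'|g_j$.

- *The switch has $i=m+1$.* Lemma 4.6 gives $|D(x_{j,m})-x_{j,0}|\le2r$. Since $A_j$ is tame, the two scores in $B_j$ differ by at most $r\log^CN$.

This proves (6). The hypothesis gives $W|\nabla_xE|\le r^2+c_2$. Choose $c_2=1/(8C_2)$ and $C_1$ large. Then $\partial_sH_*=-1+W\partial_tE<-1/2$, again a contradiction.

**Case $2J\le s\le3J$.** All switches equal $1$, and

$$\partial_sH_*=-1+\ell_3'\,(3J-WE).$$

Since $\ell_3'\ge0$, the hypothesis forces $WE<3J$. Every $E_j$ is nonnegative, so at most $300J/W=c_0T/\log T$ nodes have $E_j>0.01$. By (1), some path with $I\ge c_0T$ nodes avoids them. Each node $j$ on it has $g_j>0$, and therefore

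$$Q_j\le r^2,\qquad|x_{j,m}|\le2,\qquad b_j(D(x_{j,m});1,a)=B_j\le E_j\le0.01.$$

We show by downward induction that $|\xi_{[i]}-x_{j_i,m}|\le3r$. This is trivial for $i=I$. If it holds for $i$, Lemma 4.6 gives $\vartheta(\xi_{[i]})=1$ and $|\omega_i-x_{j_i,0}|\le2r$. The bound on $Q_{j_i}$ then places $\xi_{[i-1]}$ within $3r$ of $\mathrm{clip}(x_{j_{i-1},m})=x_{j_{i-1},m}$.

Finally, $|\omega_i-D(x_{j_i,m})|\le4r$. Hence $b_{j_i}(\omega_i;1,a)\le0.01+r\log^CN\le0.04$. ∎

### B.5 Proof of Proposition 4.5

Part (a) is in Lemma 4.7. We prove (b) in three steps.

**Step 1: what the samples reveal.** For $v\in V$, define subspaces recursively by

$$\mathcal G_j^v=\big(\mathbb R\oplus\operatorname{graph}L_j^v\big)^{\otimes q},\qquad\mathcal M_j^v=\bigotimes_{i\in\mathrm{pa}(j)}\big(\mathbb R\oplus(\mathcal G_i^v\otimes\mathcal M_i^v)\big).$$

By (3), the address $A_j^v$ always lies in $\mathcal M_j^v$. Put

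$$\mathcal V_j=\sum_{v\in\Gamma\cap S}\mathcal M_j^v\otimes(a+\sigma e_v)\ +\ \mathcal M_j\otimes\sum_{v\in\Gamma}\big(\mathbb R\mu_v'+\operatorname{range}K_v\big).$$

The restriction of $O_j$ to $\mathcal V_j$ determines $L_j^v$ for $v\in\Gamma$. So $\mathcal V_j$ is determined by the restrictions at earlier nodes, and all the restrictions together determine $(H_v)_{v\in\Gamma}$.

Reveal these restrictions in order. Given all of them, $O_j$ on $\mathcal V_j^\perp$ is a uniformly random isometry into $(O_j\mathcal V_j)^\perp$. Any vector $y\in\mathbb R^{d_j}$ computed from $X$, with $|y|\le2$, therefore satisfies

$$\mathbb E\operatorname{dist}(O_j^\top y,\mathcal V_j)^2\le\frac{4s_j}{d_j-s_j}$$

conditionally on the restrictions and on the estimator's randomness.

A decoded answer $y_i$ depends only on $X$ and on the path $j_i,\dots,j_I$. There are at most $2^T$ paths. By (2) and Markov's inequality, with probability at least $0.99$ every decoded answer of norm at most $2$ satisfies

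$$\operatorname{dist}(O_{j_i}^\top y_i,\mathcal V_{j_i})\le\delta.\tag{7}$$

Assume this event, and suppose $|\nabla\bar H(X)|\le1/\Lambda\le r^2/2$. By Lemma 4.7, we may take the path from Lemma 4.8. We derive a contradiction.

**Step 2: each answer carries the noise of useful samples.** Write $A_i=A_{j_i}^*(\omega_i)$ and $\hat y_i=O_{j_i}^\top y_i$. Let $\gamma_v(i)\in[0,1]$ be the norm of the projection of $A_i$ onto $\mathcal M_{j_i}^v$. Define

$$\Gamma_i=\Big\{v\in\Gamma\cap S:\ \gamma_v(i)>\tfrac1{10N}\ \text{ and }\ |\hat y_i[e_v]|>\tfrac1{10N}\Big\}.$$

We claim that $|\Gamma_i|\ge\sigma^2$. The projection of $\hat y_i$ onto $\mathcal V_{j_i}$ has norm at most $2$, and it has the form

$$\sum_{v\in\Gamma\cap S}\theta_v\otimes(a+\sigma e_v)+\sum_{v\in\Gamma}\theta_v'\otimes(\delta a+e_v')+\sum_u\theta_u''\otimes(k_u+\delta e_u)+\sum_{u\in V,\,v\in\Gamma}\theta_{uv}\otimes(k_u+k_{uv}),$$

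with $\theta_v\in\mathcal M_{j_i}^v$. The $e_v'$ and $k_{uv}$ components show that $|\theta_v'|\le2$ and $|\theta_{uv}|\le2$. The $k_u$ component then gives $|\theta_u''|\le4N$.

Now use (7) and $|\hat y_i-A_i\otimes a|\le0.2$. The $a$ and $e_v$ components give

$$\sum_{v\in\Gamma\cap S}\langle A_i,\theta_v\rangle\ge0.8-\delta-2N\delta\ge0.77,\qquad\sigma|\theta_v|\le|\hat y_i[e_v]|+5N\delta.$$

Since $\langle A_i,\theta_v\rangle\le\gamma_v(i)|\theta_v|$, we obtain

$$\sum_{v\in\Gamma\cap S}\gamma_v(i)\,|\hat y_i[e_v]|\ge0.77\sigma-0.05.$$

The states outside $\Gamma_i$ contribute at most $0.1$. Hence $\sum_{v\in\Gamma_i}|\hat y_i[e_v]|\ge0.6\sigma$. On the other hand, $\sum_v|\hat y_i[e_v]|^2\le0.04$. The Cauchy–Schwarz inequality proves the claim.

**Step 3: related samples become useless.** Let $u\in\Gamma_i$ and $v\sim u$, and write $j=j_i$. By (5),

$$|(L_j^v-L_j^*)y_i|\ge\delta/(10N).$$

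Since $|L_j^v|\le\sqrt2$, the point $(y_i,L_j^*y_i)$ is at distance at least $\delta/(20N)$ from the graph of $L_j^v$. Also $|(1,y_i,L_j^*y_i)|\le2$. So the projection of $\psi(y_i,L_j^*y_i)$ onto $\mathcal G_j^v$ has norm at most

$$\Big(1-\frac{\delta^2}{1600N^2}\Big)^{q/2}\le\frac1{10N},$$

provided $T_0$ is large.

At every position on the path we have $\vartheta(\xi_{[i]})=1$, so

$$Z_{j_i}^*(\xi_{[i]})=\big(0,\ \psi(y_i,L_{j_i}^*y_i)\otimes A_i\big).$$

This vector is a tensor factor of $A_{i+1}$. Thus $\gamma_v(i+1)$ is at most $\gamma_v(i)$ times the norm of the projection of the $\psi$ factor onto $\mathcal G_{j_i}^v$. In particular, $\gamma_v$ is nonincreasing along the path, and $\gamma_v(i')\le1/(10N)$ for all $i'>i$. Hence $v\notin\Gamma_{i'}$.

The sets $\Gamma_1,\dots,\Gamma_I$ are therefore disjoint, and elements of different sets are unrelated. So $\Gamma\cap S$ has at least $c_0T\sigma^2$ elements, and it contains at least $c_0T$ pairwise unrelated elements. This contradicts the hypothesis of (b). ∎

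### B.6 Proofs of Theorems 4.2, 4.3 and 4.4

**Rescaling.** Given $N$, put $M=\lfloor1/(2\Lambda^2\epsilon)\rfloor$. In each application below, $M$ exceeds any prescribed constant when $\epsilon$ and the constant $c$ in the theorem are small. Define

$$f(X,v)=\frac{H_v(TX/M)}{2\Lambda T}.$$

If $w\sigma\le M$ and $T\le M^2$, part (a) of Proposition 4.5 gives $f\in\mathcal F_4$. If also $w\sigma T\le M^2$, then $f\in\mathcal F_3$. An $\epsilon$-stationary point of $F$ yields a point with $|\nabla\bar H|\le1/\Lambda$. We use two admissible choices:

$$\text{(I)}\ \ T=M^{p-2},\ \ w\sigma=M;\qquad\qquad\text{(II)}\ \ T=M^2,\ \ w=\sigma=1.$$

Draw the losses independently of the process, and let $\Gamma$ be the set of states visited in $n$ steps. Suppose $\Gamma$ satisfies the hypothesis of (b) with probability at least $1/2$. Conditioning on the trajectory shows that every estimator succeeds with probability at most $0.51$, averaged over the losses. It then does no better on some fixed loss, so $n_p(\epsilon)>n$.

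**Proof of Theorem 4.2.** The upper bound follows from Theorem 4.1, with $\nu=2\tau_{\rm rel}$ and the standard bound $\beta(k\tau_{\rm mix})\le2^{-k}$.

For the lower bound, put $N=\lceil\epsilon^{-5}\tau_{\rm mix}/\tau_{\rm rel}\rceil$. There are arbitrarily large regular graphs of a fixed degree whose random walk has norm at most $1/2$ on mean-zero functions [17]. Let $V$ be the vertex set of one of them, with $\pi$ uniform and $S=V$. At each time, the chain does one of three things:

- With probability $2/\tau_{\rm mix}$, it jumps to a uniform vertex.
- With probability $2/\tau_{\rm rel}$, it steps to a random neighbor.
- Otherwise, it stays where it is.

This chain is reversible. Its relaxation time is at most $\tau_{\rm rel}$. Its mixing time is at most $\tau_{\rm mix}$, because a jump occurs by then with probability at least $1-e^{-2}$.

Let $u\sim v$ mean that the graph distance is at most $N$. The condition on $\zeta$ holds once $|V|$ is large. For $n\le\tau_{\rm mix}\epsilon^{-4}$, the chain makes fewer than $N$ moves with probability at least $1-4\epsilon$. On that event $|\Gamma|\le N$, and all states visited between consecutive jumps are related.

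We have $\mathbb E|\Gamma|\le1+4n/\tau_{\rm rel}$. Choice (I) with $\sigma=M$ and Markov's inequality give $n_p(\epsilon)\ge c\tau_{\rm rel}M^p$.

The jumps cut the trajectory into at most $1+2n/\tau_{\rm mix}$ segments in expectation. A pairwise unrelated set contains at most one state from each segment. Choice (II) therefore gives $n_p(\epsilon)\ge c\tau_{\rm mix}M^2$. The two bounds together prove the theorem. ∎

**Proof of Theorem 4.3.** For the upper bound, take $h=\lceil(100/\epsilon)^{1/\alpha}\rceil$ in Theorem 4.1. Lemma 2.3 gives $\nu=O_\alpha(\epsilon^{1-1/\alpha})$ if $\alpha<1$, and $\nu=O(\log(1/\epsilon))$ if $\alpha\ge1$.

For the lower bounds, put $N=\lceil\epsilon^{-4-1/\alpha}\rceil$. Let $\pi$ be uniform on a large set $V$, and let $\sim$ be equality. Independent sampling and choice (I) with $S=V$ give $n_p(\epsilon)\ge cM^p$. This settles the case $\alpha\ge1$.

For $\alpha<1$, take $\pi(S)=1/M$ and $h=(M/3)^{1/\alpha}$. Let $\pi'$ be proportional to $1/h$ on $S$ and to $1$ elsewhere. From a state outside $S$, the chain redraws from $\pi'$. From a state in $S$, it redraws from $\pi'$ with probability $1/h$ and otherwise stays. The uniform law is stationary.

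The indicator of $S$ is a two-state chain with second eigenvalue $(1-1/h)(1-\pi'(S))$. After a redraw, the state is uniform within $S$ or within its complement. Hence $\mathrm{TV}(P^k(v,\cdot),\pi)$ is at most $e^{-k/h}/M$ for $v\notin S$, and at most $2e^{-k/h}$ for $v\in S$. Therefore

$$\beta(k)\le3e^{-k/h}/M=h^{-\alpha}e^{-k/h}\le k^{-\alpha}.$$

Redraws land in $S$ at rate $1/(Mh)$, so $\mathbb E|\Gamma\cap S|\le1+n/(Mh)$. Choice (I) with $w=M$ and $\sigma=1$ gives $n_p(\epsilon)\ge cM^{p-1}h$, as required. ∎

**Proof of Theorem 4.4.** Put $\kappa=\exp(-\epsilon^{-2})$ and $N=\lceil h\epsilon^{-2}\rceil$, and use choice (II).

For $0\le t\le h$, the law of $(z_0,z_t)$ is at total variation distance at least $1-\kappa$ from $\pi\otimes\pi$. So some set has probability at least $1-\kappa$ under the first law and at most $\kappa$ under the second. Approximate these $h+1$ sets by unions of products of cells of one finite partition $V$, replacing $\kappa$ by $2\kappa$. Let $\mathcal B\subseteq V\times V$ be the union of the approximations and their transposes. Then $(\pi\otimes\pi)(\mathcal B)\le8h\kappa$.

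Call a cell *heavy* if its $\mathcal B$-neighbors have mass above $\sqrt\kappa$. The heavy cells have total mass at most $8h\sqrt\kappa$. Declare $u\sim v$ if $u=v$, or if $(u,v)\in\mathcal B$ and neither cell is heavy.

By the case $t=0$, any cell $v$ of mass above $2\kappa$ has $(v,v)\in\mathcal B$. So every cell has mass at most $\sqrt{8h\kappa}$, and every $\sim$-neighborhood has mass at most $4\sqrt{h\kappa}$. This is below $\zeta$, because $T\le\epsilon^{-2}/(4\Lambda^4)$ and $\log N=O(\epsilon^{-c})$.

With probability at least $1-N(4h\kappa+8h\sqrt\kappa)\ge1/2$, any two of the first $N$ observations that are at most $h$ steps apart lie in related cells. For $n\le N$, a pairwise unrelated subset of $\Gamma$ then has at most $1+n/h$ elements. Let the loss depend on $z$ through its cell. Proposition 4.5 gives $n_p(\epsilon)\ge chM^2$. ∎
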